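# Skip Connections Decide How In-Context Learning Generalizes Under Non-I.I.D. Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer with bounded spectral norms is $O(1/N)$-stable in its $N$ demonstrations. On i.i.d. prompts it therefore generalizes at rate $N^{-1/2}$, whatever its dimension. We ask which architectures keep this guarantee when the demonstrations are arbitrarily dependent, and we answer for every depth and every placement of skip connections. There are exactly three regimes. If no attention layer after the first has a skip connection, the worst-case gap is $N^{-1/2}$ up to logarithms. If the first two layers both have one, the gap does not tend to zero. In all other cases it is $(\log N)^{-\Theta(1)}$. In the last two regimes, the gap in dimension $d\le N$ is $d^{1/2-o(1)}N^{-1/2}$ up to logarithms. The lower bounds hold with zero discrepancy between demonstrations and query. They arise because two feed-forward blocks joined by a skip connection can decode a locally decodable code.

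## Introduction

In-context learning (ICL) lets a Transformer with frozen weights adapt to the examples in its prompt. Those examples are seldom independent, since a later passage may repeat or summarize an earlier one. A theory of ICL should say how much a good fit to such a prompt reveals about the next query.

Shen, Wang, and Xiang (2026) approach this problem through a dual model, in which each attention layer takes one gradient step. For multi-layer Transformers with bounded spectral norms, they give a non-i.i.d. bound made of a stability term, a discrepancy, a kernel approximation error and a term of order $N^{-1/2}$. The embedding dimension does not appear. Their network has no skip connections, and they remark that adding them reduces the approximation error.

The leading term of their bound averages *conditional expected* losses, which cannot be read off the prompt. Replacing it by the observed loss costs a gap $\Delta$. For which placements of skip connections is $\Delta$ also of order $N^{-1/2}$, independently of the dimension?

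Write $s_l=1$ if the $l$-th of $L$ attention layers has a skip connection, and $s_l=0$ otherwise. Our contributions are the following.

- We classify all $2^L$ architectures. In the table, factors polylogarithmic in $N$ are omitted next to $N^{-1/2}$.

| Skip pattern | Unrestricted dimension | Dimension $d\le N$ |
|---|---|---|
| $s_2=\dots=s_L=0$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $s_1=s_2=1$ | $\Theta(1)$ | $d^{1/2-o(1)}N^{-1/2}$ |
| all others | $(\log N)^{-\Theta(1)}$ | $d^{1/2-o(1)}N^{-1/2}$ |

- We show that stability and discrepancy cannot detect the regime. All these networks are $O(1/N)$-stable, and our hard prompts have zero discrepancy. The skip-free model has the fast rate, while the usual residual model loses it at depth two.
- We relate the residual model to coding theory. Proving that its gap vanishes in every polynomial dimension would give superpolynomial lower bounds for constant-query binary linear locally decodable codes.

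## Related Work

Stability implies generalization for i.i.d. data (Bousquet and Elisseeff 2002) and for mixing data (Mohri and Rostamizadeh 2010). Li et al. (2023) apply it to ICL with i.i.d. prompts and stable dynamical systems. Under arbitrary dependence, the standard tools are discrepancy (Kuznetsov and Mohri 2020) and sequential complexity (Rakhlin, Sridharan, and Tewari 2015). We know of no earlier dimension-free bound on the sequential complexity of prompted deep Transformers. The bounds of Edelman et al. (2022) and Yang, Srebro, and Li (2026) concern learning the weights. Dong, Cordonnier, and Loukas (2021) show that attention without skip connections loses rank, and our upper bounds use a related compression.

The closest techniques come from networks trained near their initialization. For one hidden layer, Daniely and Granot (2024) obtain bounds logarithmic in the width, and Magen and Shamir (2023) obtain width-free bounds for smooth activations. Lemma 3 is a sequential, width-free counterpart for ReLU. We apply it layer by layer, in the manner of Neyshabur, Tomioka, and Srebro (2015).

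We borrow two further ideas from Magen and Shamir. One is low-rank truncation followed by a net of Lipschitz functions. The other is to present an index and a label vector together to a fixed decoder. Their decoder is an unrestricted Lipschitz function, whereas ours must consist of two ReLU layers of bounded spectral norm. The codes we use are known (Katz and Trevisan 2000; Efremenko 2012; Yekhanin 2012).

## Preliminaries

### In-Context Learning Setting

Tokens lie in $\mathcal Z=\{(x,y)\in\mathbb R^{d-1}\times\mathbb R:\|x\|\le1,\ |y|\le1\}$. Let $Z_t=(x_t,y_t)$, $t\le N+1$, be any random sequence of tokens, with $N\ge4$. The prompt is $\mathcal D=(Z_1,\dots,Z_N)$.

A token $z$ has states $h^{(l)}(z)\in\mathbb R^d$, starting from $h^{(0)}(z)=z$. Each layer has its own weights. Layer $l$ forms
$$q(z)=W_Qh^{(l-1)}(z),\qquad k_j=W_Kh^{(l-1)}(Z_j),\qquad v_j=W_Vh^{(l-1)}(Z_j).$$
With $\sigma=\mathrm{ReLU}$, it then applies attention and a feed-forward network (FFN):
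$$A_l(z)=\frac{\sum_{j\le N}e^{\langle k_j,q(z)\rangle}v_j}{\sum_{j\le N}e^{\langle k_j,q(z)\rangle}},\qquad h^{(l)}=W_2\,\sigma\big(W_1[s_lh^{(l-1)}+A_l]+b_1\big)+b_2. \tag{1}$$
The prediction for a query $x$ is $f_{\mathcal D}(x)=\langle u,h^{(L)}(x,0)\rangle$.

**Assumption 1** (Boundedness). *The weights do not depend on the prompt. All weight matrices have spectral norm at most $B$, where $B\ge1$, and all biases and $u$ have Euclidean norm at most $B$. Hidden widths are arbitrary. The loss $\ell(\hat y,y)\in[0,1]$ is 1-Lipschitz in $\hat y$.*

The constants $c,C>0$ depend only on $B$ and $L$, and the exponent $a$ depends only on $L$. They may change from line to line. All states, queries, keys and values have norm at most $C$.

For a fixed predictor $f$, let $\mathcal L_t(f)=\mathbb E[\ell(f(x_t),y_t)\mid Z_1,\dots,Z_{t-1}]$.

**Definition 1** (Generalization Gap). *Put*
$$\Delta=\frac1N\sum_{t=1}^N\big(\mathcal L_t(f_{\mathcal D})-\ell(f_{\mathcal D}(x_t),y_t)\big).$$
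*Let $\Gamma_s(N,d)$ be the supremum of $\mathbb E|\Delta|$ over all processes, losses and networks with pattern $s$ that satisfy Assumption 1. Let $\Gamma_s(N)=\sup_d\Gamma_s(N,d)$.*

For i.i.d. data, $\Delta$ is the usual gap. In general, with the discrepancy $\mathrm{disc}=\sup_f(\mathcal L_{N+1}(f)-\frac1N\sum_t\mathcal L_t(f))$ taken over the network's possible predictors,
$$\mathcal L_{N+1}(f_{\mathcal D})\le\frac1N\sum_{t=1}^N\ell(f_{\mathcal D}(x_t),y_t)+\mathrm{disc}+\Delta .$$

**A Note on the Architecture.** Letting the query also attend to itself changes predictions by at most $C/N$ (Appendix A.2). A skip connection around an FFN only changes $B$, because $h=\sigma(h)-\sigma(-h)$. Our upper bounds, and our lower bounds for $s=(1,\dots,1)$, also hold with a causal mask, by the same proofs.

### The Dual Model and Sequential Complexity

Let $\phi$ be an exact Hilbert-space feature map of the softmax kernel, so that $\langle\phi(k),\phi(q)\rangle=e^{\langle k,q\rangle}$. Then
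$$A_l(z)=\frac{\hat W_l\,\phi(q(z))}{D_l(z)},\qquad \hat W_l=\frac1N\sum_jv_j\phi(k_j)^\top,\qquad D_l(z)=\frac1N\sum_je^{\langle k_j,q(z)\rangle}. \tag{2}$$
Up to normalization, $\hat W_l$ is the gradient step of the dual model (Ren and Liu 2024). It is an average of bounded rank-one operators, so its trace norm is at most $C$. Also $\|\phi(q(z))\|\le C$ and $D_l\ge1/C$.

For a class $\mathcal G$ of functions on $\mathcal Z$, define
$$\mathfrak R(\mathcal G)=\sup\ \mathbb E\sup_{g\in\mathcal G}\Big|\frac1N\sum_{t=1}^N\epsilon_tg(z_t)\Big|.$$
The $\epsilon_t$ are independent fair signs. The outer supremum is over *trees*, that is, over all choices of $z_t$ as a function of $\epsilon_1,\dots,\epsilon_{t-1}$.

We call $\mathcal G$ **small** if its members are bounded by $C$ and $\mathfrak R(\mathcal G)\le C(\log N)^a/\sqrt N$. For a fixed network, let $\mathcal P_l$ be the class of functions $\langle\theta,h^{(l)}(\cdot)\rangle$, over all prompts and all $\|\theta\|\le1$.

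## From the Dual Model to Upper Bounds

Stability has the same order for all skip patterns.

**Lemma 1** (Stability). *Replacing one demonstration changes $f_{\mathcal D}$ by at most $C/N$ in supremum norm. Hence $\mathbb E|\Delta|\le C/\sqrt N$ for i.i.d. prompts.*

Dependent prompts require another property of attention: the coordinates of its output have square-summable envelopes that do not depend on the query.

**Lemma 2** (Attention Layer). *Suppose $\mathcal P_{l-1}$ is small. There is a small, absolutely convex class $\mathcal G$ of $[-1,1]$-valued functions with the following property. For every prompt and every matrix $W$ with $\|W\|\le1$,*
$$(WA_l(z))_i=\lambda_ig_i(z)\quad\text{for all }z,$$
*where $g_i\in\mathcal G$, $\lambda_i\ge0$ and $\|\lambda\|\le C$.*

Such a vector can pass through one ReLU layer, even after a fixed function of the token is added to it.

**Lemma 3** (ReLU Layer). *Let $\mathcal G$ be as in Lemma 2, and fix $\zeta:\mathcal Z\to\mathbb R^m$ with $\|\zeta(z)\|\le1$. The functions*
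$$\sum_{i\le m}\theta_i\,\sigma(\zeta_i+\lambda_ig_i),\qquad \|\theta\|,\|\lambda\|\le1,\quad\lambda_i\ge0,\quad g_i\in\mathcal G,$$
*form a small class, with constants independent of $m$.*

The FFN need not preserve the envelopes. Attention without a skip connection restores them, which allows an induction over layers.

**Theorem 4** (Upper Bounds).

1. *If $L=1$ or $s_2=\dots=s_L=0$, then $\Gamma_s(N)\le C(\log N)^a/\sqrt N$.*
2. *If $s_1=0$ or $s_2=0$, then $\Gamma_s(N)\le C\log\log N/\log N$.*
3. *For every $s$, $\Gamma_s(N,d)\le C\log N\sqrt{(d+\log N)/N}$.*

The proofs are in Appendix A.

## From Locally Decodable Codes to Lower Bounds

In our hard prompts the labels are fair coins, and the inputs in the second half carry a summary of the labels in the first half. No single token has much influence. The difficulty is to recover any one of many bits, with a large margin, from a summary of unit norm.

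Say that a map on a set of vectors has **cost** $\kappa\ge1$ if it agrees there with an FFN whose two matrices and two biases have norm at most $\kappa$.

**Definition 2** (Retrieval Scheme). *Let $I$ have $n=2^\mu\ge2$ elements. A scheme of cost $\kappa$ consists of unit vectors $\xi_p$ for $p\in I$ (addresses), unit vectors $w_\tau$ for $\tau\in\{\pm1\}^I$ (summaries), and maps $T_1,T_2$ of cost $\kappa$ such that*
$$T_2(T_1(\xi_p,w_\tau))=\tau(p)\quad\text{for all }p,\tau.$$
*Its size is the larger of $\dim\xi+2\dim w+1$ and the output dimension of $T_1$. It is binary if $\sqrt\mu\,\xi_p$ ranges over $\{\pm1\}^\mu$.*

**Lemma 5** (From Retrieval to a Gap). *Take a scheme of cost $\kappa$ and size at most $d$, and let $N\ge2n$ be a power of two. Suppose that either*

1. *$s_1=s_2=1$, in which case put $\kappa'=\kappa$; or*
2. *the scheme is binary and $s_l=1$ for some $l\ge2$, in which case put $\kappa'=\kappa\mu$.*

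*Then some network with all norms at most 1, some loss and some process satisfy $\mathrm{disc}=0$ and $\mathbb E\Delta\ge c\,(\kappa')^{-a}\sqrt{n/N}$.*

Storing one bit per coordinate gives a cost polynomial in $n$. Codes do much better.

**Lemma 6** (Reed–Muller Scheme). *Let $k\ge1$, and let $b\ge2$ and $Q\ge2kb$ be powers of two. There is a binary scheme with $n=b^k$, size at most $5Q^k$ and cost $Q^{O(1)}$, where the implied constant is absolute.*

A **parity code** with $\nu$ probes and density $\delta$ is a map $\tau\in\{\pm1\}^n\mapsto E_\tau\in\{\pm1\}^m$, together with injections $\pi_{p,j}:[m']\to[m]$ for some $m'\ge\delta m$, such that
$$\prod_{j=1}^\nu E_\tau(\pi_{p,j}(i))=\tau(p)\quad\text{for all }\tau,p,i.$$
After padding with constant coordinates, constant-query binary linear locally decodable codes have this form with constant $\nu$ and $\delta$ (Katz and Trevisan 2000; Yekhanin 2012).

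**Lemma 7** (General Scheme). *If $n\ge2$ is a power of two, a parity code gives a scheme of size at most $3mn$ and cost $(2\nu/\delta)^{O(1)}$.*

The proofs are in Appendix B.

## Classification of Multi-Layer Transformers

The upper and lower bounds together give the main result.

**Theorem 8** (Trichotomy). *Fix $B\ge1$, $L\ge1$ and $s\in\{0,1\}^L$. Let $N\ge4$ be a power of two.*

1. *If $L=1$ or $s_2=\dots=s_L=0$, then $\ c/\sqrt N\le\Gamma_s(N)\le C(\log N)^a/\sqrt N$.*
2. *If $s_1=s_2=1$, then $\ c\le\Gamma_s(N)\le1$.*
3. *Otherwise, $\ c\,(\log N)^{-a}\le\Gamma_s(N)\le C\log\log N/\log N$.*

*In cases 2 and 3, for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $d\le N$,*
$$c_\varepsilon\,\frac{d^{1/2-\varepsilon}}{\sqrt N}\le\Gamma_s(N,d)\le C\log N\sqrt{\frac{d+\log N}{N}}. \tag{3}$$

*Proof.* The upper bounds are Theorem 4. Fair labels and the loss $(1+y)/2$ give $\Gamma_s(N,d)\ge c/\sqrt N$ for every $s$ and $d$.

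For case 2, take $n=N/2$ and the Hadamard code $E_\tau(S)=\prod_{p\in S}\tau(p)$, indexed by $S\subseteq I$. It has density 1 and two probes, $S$ and $S\triangle\{p\}$. Apply Lemmas 7 and 5.

For case 3, use Lemma 6 with $b=2$, $k=\log_2(N/2)$ and $4k\le Q<8k$, and then Lemma 5.

For (3), fix a power of two $k$, and let $Q$ be the largest power of two with $5Q^k\le d$. For large $d$ we may take $b=Q/(2k)\ge2$. Then $d/(5(4k)^k)\le n\le N/2$ and $\mu\le Q\le d^{1/k}$. Lemmas 6 and 5 give $\Gamma_s(N,d)\ge c_kd^{1/2-a/k}/\sqrt N$. Choose $k\ge a/\varepsilon$. The finitely many smaller $d$ are covered by the bound $c/\sqrt N$. ∎

By (3), dimension $d=N$ already permits a gap of $N^{-o(1)}$. The dimension needed for a constant gap is tied to the length of codes.

**Corollary 9.** *Let $s_1=s_2=1$, and let $N$ range over powers of two.*

1. *$\Gamma_s(N,d)\ge c$ already for some $d=\exp(N^{o(1)})$.*
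2. *If $\Gamma_s(N,N^k)\to0$ for every $k$, then parity codes with fixed $\nu$ and $\delta$ require length $m=n^{\omega(1)}$.*

The proof is in Appendix B.5. To our knowledge, the conclusion of part 2 is open for every $\nu\ge3$.

## Conclusion

Under arbitrary dependence, the placement of skip connections determines whether the dimension-free gap is nearly $N^{-1/2}$, inverse polylogarithmic or constant. Attention compresses the query, and that compression yields generalization. A skip connection after the first layer lets two FFNs act without compression between them, which suffices to decode a summary of earlier labels.

We have not determined the exponent of the logarithm in the intermediate regime, and we have not optimized the dependence on $B$ and $L$. The results concern single-head networks with a scalar read-out and no normalization. The lower bounds use constructed weights and make no claim about trained models.

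## References

Bousquet, O.; and Elisseeff, A. 2002. Stability and generalization. *JMLR*, 2.

Daniely, A.; and Granot, E. 2024. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. In *ALT*.

Dong, Y.; Cordonnier, J.-B.; and Loukas, A. 2021. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. In *ICML*.

Edelman, B.; Goel, S.; Kakade, S.; and Zhang, C. 2022. Inductive biases and variable creation in self-attention mechanisms. In *ICML*.

Efremenko, K. 2012. 3-query locally decodable codes of subexponential length. *SIAM J. Comput.*, 41.

Grolmusz, V. 2000. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica*, 20.

Katz, J.; and Trevisan, L. 2000. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*.

Kuznetsov, V.; and Mohri, M. 2020. Discrepancy-based theory and algorithms for forecasting non-stationary time series. *Ann. Math. Artif. Intell.*, 88.

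Li, Y.; Ildiz, M. E.; Papailiopoulos, D.; and Oymak, S. 2023. Transformers as algorithms: Generalization and stability in in-context learning. In *ICML*.

Magen, R.; and Shamir, O. 2023. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475.

Mohri, M.; and Rostamizadeh, A. 2010. Stability bounds for stationary φ-mixing and β-mixing processes. *JMLR*, 11.

Neyshabur, B.; Tomioka, R.; and Srebro, N. 2015. Norm-based capacity control in neural networks. In *COLT*.

Rakhlin, A.; Sridharan, K.; and Tewari, A. 2015. Online learning via sequential complexities. *JMLR*, 16.

Ren, R.; and Liu, Y. 2024. Towards understanding how transformers learn in-context through a representation learning lens. In *NeurIPS*.

Shen, Q.; Wang, Y.; and Xiang, J. 2026. Towards understanding in-context learning of Transformers under non-i.i.d. scenarios.

Yang, C.; Srebro, N.; and Li, Z. 2026. Tight sample complexity of Transformers. arXiv:2606.09731.

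Yekhanin, S. 2012. Locally decodable codes. *Found. Trends Theor. Comput. Sci.*, 6.

Zhang, T. 2002. Covering number bounds of certain regularized linear function classes. *JMLR*, 2.

## Appendix A: Proofs of the Upper Bounds

### A.1 Tools

We use three results stated in Rakhlin, Sridharan, and Tewari (2015, Section 3 and Lemma 4). The classes below are $[-1,1]$-valued.

**Symmetrization.** For every process,
$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1N\sum_t\big(\mathbb E[g(Z_t)\mid Z_{<t}]-g(Z_t)\big)\Big|\le2\,\mathfrak R(\mathcal G).$$

**Contraction.** Suppose $\psi(\cdot,z):\mathbb R^r\to\mathbb R$ is $K$-Lipschitz for the supremum norm, and $|\psi(0,z)|\le K$. The functions $\psi(g_1(z),\dots,g_r(z),z)$ with $g_i\in\mathcal G_i$ have complexity
$$O\Big(K(\log N)^{3/2}\sum_{i\le r}\big(\mathfrak R(\mathcal G_i)+N^{-1/2}\big)\Big).$$

**Entropy integral.** Suppose that for every tree there are $\mathcal N(\beta)$ real-valued trees such that each $g\in\mathcal G$, on each path, is within $\beta$ of one of them. Then for $0<\alpha<1$,
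$$\mathfrak R(\mathcal G)\le4\alpha+\frac{12}{\sqrt N}\int_\alpha^1\sqrt{\log(2\mathcal N(\beta))}\,d\beta.$$

The cited versions have no absolute values. The first and third statements follow by passing to $\mathcal G\cup-\mathcal G$. For the second, add the constants $0,\pm1$ to each $\mathcal G_i$, which also meets the cited requirement that its complexity be at least $1/N$. Then apply the cited lemma to $\pm(\psi-\psi(0,\cdot))$.

Thus smallness is preserved by Lipschitz functions of boundedly many classes. It is also preserved by absolutely convex hulls. For a fixed bounded vector function $F$, the class $\{\langle\theta,F\rangle:\|\theta\|\le1\}$ is small, by orthogonality of martingale differences.

We also need a tail bound, obtained by the classical restart argument. If $N\mathfrak R(\mathcal G)\le M$, then on every tree of depth at most $N$ and for every integer $j\ge0$,
$$\Pr\Big[\sup_g\Big|\sum_t\epsilon_tg(z_t)\Big|>j(2M+1)\Big]\le2^{-j}. \tag{4}$$
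Indeed, the suprema over $g$ of the absolute partial sums form a submartingale with mean at most $M$. By Doob's inequality it exceeds $2M$ with probability at most $1/2$, and it overshoots by at most 1. Restart on the remaining subtree whenever this happens. The event in (4) requires $j$ restarts.

By (4) and a union bound, a union of $J$ such classes has complexity at most
$$(2M+1)(\log_2J+3)/N. \tag{5}$$

### A.2 Proof of Lemma 1

Let $\delta_l$ be the supremum distance between the maps $h^{(l)}$ of the two prompts, so $\delta_0=0$. Divide the numerator and denominator of $A_l$ by $N$. In each average, $N-1$ terms move by at most $C\delta_{l-1}$ and one moves by at most $C$. The denominator is at least $1/C$. Hence $\delta_l\le C(\delta_{l-1}+1/N)$, and $\delta_L\le C/N$.

The i.i.d. bound follows from the concentration argument of Bousquet and Elisseeff (2002): $|\mathbb E\Delta|\le C/N$, and $\Delta$ has bounded differences $C/N$. The same recursion covers adding the query's own term to the two sums. ∎

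### A.3 Proof of Lemma 2

Each score $\langle k_j,q(\cdot)\rangle$ lies in $C\mathcal P_{l-1}$. By contraction, its exponential lies in a small class with values in $[1/C,C]$. The normalizer $D_l$ lies in the convex hull of that class. By contraction again, the functions
$$r_j=e^{\langle k_j,q(\cdot)\rangle}/(C_0D_l),$$
over all $j$ and all prompts, form a small class. Choose the constant $C_0$ so that $r_j\le1$, and let $\mathcal G$ be their absolutely convex hull.

We have $(WA_l)_i=\frac{C_0}N\sum_j(Wv_j)_i\,r_j$. This belongs to $\lambda_i\mathcal G$ for $\lambda_i=\frac{C_0}N\sum_j|(Wv_j)_i|$. By Cauchy–Schwarz, $\|\lambda\|^2\le\frac{C_0^2}N\sum_j\|Wv_j\|^2\le C$. ∎

### A.4 Proof of Lemma 3

The functions are bounded by 2. Put $\rho(x,y)=\sigma(x+y)-\sigma(x)-\sigma(y)$. This function is positively homogeneous and 1-Lipschitz in $y$, and $|\rho(x,y)|\le\min(|x|,|y|)$. Each member of the class equals
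$$\langle\theta,\sigma(\zeta)\rangle+\sum_i\theta_i\lambda_i\sigma(g_i)+\sum_i\theta_i\rho(\zeta_i,\lambda_ig_i).$$
The first term lies in a linear class, and the second in the absolutely convex hull of $\sigma\circ\mathcal G$. Both are small.

For the third term, fix a tree. For $\alpha\in\{1,\frac12,\frac14,\dots\}$, put
$$X_{i,\alpha}=\sup_{g\in\mathcal G}\Big|\sum_t\epsilon_t\,\rho\big(\zeta_i(z_t)/\alpha,\ g(z_t)\big)\Big|\le N.$$
Discard the indices with $\theta_i\lambda_i=0$. For the others, let $\alpha_i$ be the least dyadic number that is at least $\max(|\theta_i|,\lambda_i)$. Then $\sum_i\alpha_i^2\le8$ and $(\lambda_i/\alpha_i)g_i\in\mathcal G$. By homogeneity, for every $T>0$,
$$\Big|\sum_t\epsilon_t\sum_i\theta_i\rho\big(\zeta_i(z_t),\lambda_ig_i(z_t)\big)\Big|\le\sum_i\alpha_i^2X_{i,\alpha_i}\le8T+N\sum_{i,\alpha}\alpha^2\mathbf 1\{X_{i,\alpha}>T\}. \tag{6}$$
The right side does not depend on $\theta$, $\lambda$ or the $g_i$.

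By contraction, each class $\{\rho(\zeta_i/\alpha,g):g\in\mathcal G\}$ satisfies (4) with $M=C(\log N)^a\sqrt N$, uniformly in $i$ and $\alpha$. Take $T=1+\lceil4\log_2N\rceil(2M+1)$.

Let $t^*$ be the first time with $|\zeta_i(z_t)|\ge\alpha/N$. The terms before $t^*$ contribute at most 1 to $X_{i,\alpha}$. The event $\{t^*=t\}$ is determined by $\epsilon_1,\dots,\epsilon_{t-1}$, so (4) applies conditionally to the terms from $t^*$ onward. Therefore
$$\Pr[X_{i,\alpha}>T]\le N^{-4}\Pr\big[\alpha\le N\max_t|\zeta_i(z_t)|\big].$$
The squares of the dyadic numbers not exceeding $x$ sum to at most $2x^2$. So the last term of (6) has expectation at most
$$2N^{-1}\,\mathbb E\sum_i\max_t\zeta_i(z_t)^2\le2N^{-1}\,\mathbb E\sum_t\|\zeta(z_t)\|^2\le2.$$
The third class thus has complexity at most $(8T+2)/N$, and is small. ∎

### A.5 Proof of Theorem 4

**Part 1.** The class $\mathcal P_0$ is linear, hence small. Suppose $\mathcal P_{l-1}$ is small and either $l=1$ or $s_l=0$. The preactivation in (1) is then $\zeta+W_1A_l$, where $\zeta(z)=s_1W_1z+b_1$ if $l=1$ and $\zeta=b_1$ otherwise. In both cases $\zeta$ does not depend on the prompt. After rescaling by a constant, Lemmas 2 and 3 show that $\mathcal P_l$ is small.

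Consequently $\mathcal P_1$ is small for every pattern, and $\mathcal P_L$ is small under the hypothesis of part 1. Contraction with the loss, followed by symmetrization, gives the bound.

**Part 2.** Choose $l\in\{1,2\}$ with $s_l=0$. Since $\mathcal P_{l-1}$ is small, Lemma 2 provides a class $\mathcal G$.

Fix a prompt. With keys and values frozen, attention is bounded and $C$-Lipschitz in the query, because its Jacobian is a cross-covariance of values and keys. As $s_l=0$, it follows that $f_{\mathcal D}(x)=F(A_l(x,0))$ for a prompt-dependent, $C$-Lipschitz function $F$ with $|F(0)|\le C$.

Let the rows of $W$ be the top $r$ left singular vectors of $\hat W_l$, padding the dimension if necessary. The trace norm bound gives $\|(I-W^\top W)\hat W_l\|\le C/r$. By (2) and Lemma 2,
$$\big|F(A_l)-\psi(g_1,\dots,g_r)\big|\le C/r,\qquad\text{where }\psi(g)=F\big(W^\top(\lambda_ig_i)_{i\le r}\big).$$
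Since $\|\lambda\|\le C$, the function $\psi$ is bounded by $C$ and $C$-Lipschitz for the supremum norm on $[-1,1]^r$.

Discretizing the domain and range shows that such functions have a $1/r$-net, made of functions of the same kind, with log-cardinality at most $(Cr)^{r+1}$. Apply contraction to each net function composed with the loss, and then apply (5). The loss class has complexity at most
$$C/r+(Cr)^{r+2}(\log N)^a/\sqrt N.$$
For $r=\lceil\log N/(4\log\log N)\rceil$, the second term is $N^{-1/4+o(1)}$. Symmetrization finishes this part.

**Part 3.** We build a cover from perceptron updates, an idea used by Zhang (2002). Let $U_l=\frac1N\sum_j(v_j,1)\phi(k_j)^\top$. It has Hilbert–Schmidt norm at most $C$, and $U_l\phi(q)\in\mathbb R^{d+1}$ lists the numerator and denominator in (2).

Fix $\alpha\le1$, a prompt and a path. Process the inputs along the path using estimates $\tilde U_l$, initially zero. Clip each estimated denominator from below at the a priori lower bound on $D_l$. Project each estimated attention output onto the a priori ball containing the values. The simulated queries $\tilde q$ then obey the same norm bounds as the true ones.

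Before evaluating layer $l$ at $\varphi=\phi(\tilde q)$, repeat the following update while $\|(U_l-\tilde U_l)\varphi\|>\alpha$. From a fixed $\frac12$-net of the unit sphere, of size at most $5^{d+1}$, choose $e$ with $\langle e,(U_l-\tilde U_l)\varphi\rangle\ge\alpha/2$. Add $\alpha e\varphi^\top/(2\|\varphi\|^2)$ to $\tilde U_l$.

Each update lowers $\|U_l-\tilde U_l\|_{HS}^2$ by at least $\alpha^2/(4\|\varphi\|^2)$, so there are at most $C/\alpha^2$ updates in total. By Lipschitz continuity, every simulated loss is within $C\alpha$ of the true loss.

A list of updates $(t,l,e)$ can be replayed on any path without knowing the prompt, so it defines a real-valued tree. Counting lists gives $\log\mathcal N(\beta)\le C(d+\log N)/\beta^2$. The entropy integral with lower limit $1/N$ and symmetrization complete the proof. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Products in One FFN

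For $e\in\mathbb R^m$, write $\bar e=e/\sqrt m$. Let $\odot$ be the entrywise product.

A linear map of norm at most 1 has cost $\sqrt2$. Concatenating two maps, or composing with an affine map, increases the cost at most polynomially in the norms involved. If $T$ has cost $\kappa$ and $0<\eta\le1$, then an FFN with all norms at most 1 computes
$$\eta z\mapsto\eta\kappa^{-2}T(z). \tag{7}$$
Its weights are $W_1/\kappa$, $\eta b_1/\kappa$, $W_2/\kappa$ and $\eta b_2/\kappa^2$.

**Product rule.** *On $e_0\in[-1,1]^m$ and $e_1,\dots,e_\nu\in\{\pm1\}^m$, the map $(\bar e_0,\dots,\bar e_\nu)\mapsto\overline{e_0\odot\dots\odot e_\nu}$ has cost $2(\nu+1)^{3/2}$, independently of $m$.*

To see this, consider the triangular wave
$$\Lambda(x)=\sigma(x+1)-1+2\sum_{j=1}^\nu(-1)^j\sigma(x-2j+1).$$
It satisfies $\Lambda(x+2j)=(-1)^jx$ for $|x|\le1$ and integers $0\le j\le\nu$. The product is therefore $\Lambda$ applied entrywise to $e_0+\sum_{j\ge1}(\mathbf 1-e_j)$. After division by $\sqrt m$, this is an FFN with
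$$\|W_1\|\le\nu+1,\qquad\|b_1\|\le(\nu+1)^{3/2},\qquad\|W_2\|\le2\sqrt{\nu+1},\qquad\|b_2\|=1.$$

### B.2 Proof of Lemma 5

**The process.** Let $p_t$ cycle through $I$, and let the $y_t$ be independent fair signs. Inputs have an address block, a summary block and a spare block. For $t\le N/2$, put $x_t=\frac12(\xi_{p_t},0,0)$.

Let $Y_p$ be the sum of the first-half labels with address $p$. Split $I$ into fixed pairs $(p,p')$, and set $\tau(p)=-\tau(p')=\operatorname{sign}(Y_p-Y_{p'})$, with $\operatorname{sign}0=1$. For $t>N/2$, put $x_t=\frac12(\xi_{p_t},w_\tau,0)$.

Each $Y_p-Y_{p'}$ is a sum of $N/n$ fair signs, and later labels are independent of $\tau$. By Khintchine's inequality,
$$\mathbb E\sum_{t\le N}y_t\tau(p_t)\ge\frac n2\sqrt{\frac N{2n}}=\sqrt{nN/8}. \tag{8}$$

Use the loss $\frac12(1-y\operatorname{clip}(\hat y))$, where $\operatorname{clip}$ projects onto $[-1,1]$. Each $y_t$ is independent of $(Z_{<t},x_t)$. Thus $\mathcal L_t(f)=\frac12$ for all $f$ and $t$, and $\mathrm{disc}=0$. By (8), it suffices to build a network with $f_{\mathcal D}(x_t)=\eta\,\tau(p_t)$ for all $t\le N$, where $\eta\in[c(\kappa')^{-a},1]$ is deterministic.

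Our network ignores the label coordinate, so $x_t$ is processed identically as a demonstration and as a query. Fix $l\ge2$ with $s_l=1$, taking $l=2$ in case 1.

**A relay identity.** Suppose a block of the demonstration states equals $\beta\epsilon$, where $0<\beta\le1$ and $\epsilon$ is equidistributed over $\{\pm1\}^\mu$. Let $W_Q=W_K$ project onto that block, and let $W_V$ act as the identity off the label coordinate. A token with signs $\epsilon$ weights the signs $\epsilon'$ in proportion to $\prod_ie^{\beta^2\epsilon_i\epsilon_i'}$. This is a product measure, so attention acts on the block as
$$\beta\epsilon\mapsto\beta\tanh(\beta^2)\,\epsilon,\qquad\text{with }\tanh(\beta^2)\ge\beta^2/2. \tag{9}$$

**The first attention layer.** If $s_1=1$, take $W_Q=W_K=0$ and let $W_V$ copy the summary block to the spare block. Every token keeps its address and receives $w_\tau/4$.

If $s_1=0$, we are in case 2, and we use (9) on the address block. The two halves of the prompt receive equal attention, so every token again receives $w_\tau/4$.

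Either way, a linear map of norm at most 1 extracts a fixed positive multiple of $(\xi_p,w_\tau)$ from the FFN input.

**Up to the FFN of layer $l-1$.** Let the FFNs of layers $1,\dots,l-2$ be linear maps that extract and rescale this pair. In attention layers $2,\dots,l-1$, take $W_V=0$ if there is a skip connection, and use (9) otherwise. All tokens now share the same summary, which averaging preserves. The FFN of layer $l-1$ can therefore read $\eta_0(\xi_p,w_\tau)$, with $\eta_0=\frac14$ in case 1 and $\eta_0\ge c\mu^{-a}$ in case 2.

**Decoding.** Using (7), let the FFNs of layers $l-1$ and $l$ apply $T_1$ and $T_2$. Set $W_V=0$ in layer $l$. Since $s_l=1$, the state passes unchanged between the two FFNs. The result is the scalar $\eta_0\kappa^{-4}\tau(p)$.

**The remaining layers.** By the pairing, $\tau(p_t)$ takes each sign equally often. Pass the scalar on through linear FFNs, using $W_V=0$ where there is a skip connection and (9) with $\mu=1$ elsewhere. Each layer turns an amplitude $\beta$ into at least $\beta^3/4$. The final amplitude is at least $c(\kappa')^{-a}$. ∎

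### B.3 Proof of Lemma 6

**The code.** Let $\mathbb F=\mathbb F_Q$, let $V\subset\mathbb F$ be an $\mathbb F_2$-subspace of size $b$, and put $I=V^k$ and $m=Q^k$. Fix a nonzero $\mathbb F_2$-linear map $\mathrm{Tr}:\mathbb F\to\mathbb F_2$.

By interpolation, there is a polynomial $P$ of degree less than $b$ in each variable such that $E=(-1)^{\mathrm{Tr}\,P}$ agrees with $\tau$ on $I$. Its total degree is at most $Q-2$. Since $\sum_{t\in\mathbb F}t^j=0$ for $0\le j\le Q-2$,
$$\prod_{t\in\mathbb F\setminus\{0\}}E(p+tz)=\tau(p)\qquad\text{for all }p\in I,\ z\in\mathbb F^k. \tag{10}$$

**The summary.** Identify $\mathbb F^k$ with a vector space of bit strings, and let $H$ be its orthogonal Walsh–Hadamard transform. Choose $E_1\in\{\pm1\}^m$ uniformly, and put $E_2=E\odot E_1$. Each of $E_1,E_2$ is uniform. By Hoeffding's inequality and a union bound over $2m$ entries, some choice satisfies
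$$\|HE_1\|_\infty,\ \|HE_2\|_\infty\le K:=\sqrt{2\log(8m)}.$$
Fix such a choice for each $\tau$, and put $w_\tau=(\bar E_1,\bar E_2)/\sqrt2$.

**The address.** Fix an $\mathbb F_2$-basis $g_1,\dots,g_\mu$ of $I$. For $p=\sum_jp_jg_j$, put $\xi_p=((-1)^{p_j})_j/\sqrt\mu$.

**The map $T_1$.** The character $\chi_p(\omega)=(-1)^{\langle\omega,p\rangle}$ is the product of the $\mu$ sign vectors $e_j(\omega)=(-1)^{p_j\langle\omega,g_j\rangle}$. Each $\bar e_j$ is an affine function of $\xi_p$, with linear part of norm at most $\sqrt\mu$ and offset of norm at most 1.

For $i=1,2$, use the product rule to multiply $HE_i/K$ by $\chi_p$, and then apply $KH$. Multiplication by a character in the Fourier domain is a shift, so the outputs are $\overline{E_i(p+\cdot)}$.

**The map $T_2$.** For $t\ne0$, the vector $(E_i(p+tz))_z$ is a permutation of $E_i(p+\cdot)$, and this permutation does not depend on $p$. Multiply these $2(Q-1)$ vectors by the product rule. By (10), the result is $\tau(p)\bar{\mathbf 1}$. Take its inner product with $\bar{\mathbf 1}$.

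Since $\mu$ and $K$ are $O(Q)$, both costs are $Q^{O(1)}$. The size is $\mu+4m+1\le5m$. ∎

### B.4 Proof of Lemma 7

Identify $I$ with $\mathbb F_2^\mu$. Take $w_\tau=\bar E_\tau$, and let $\xi_p=\bar\chi_p$ be the orthonormal characters.

Let $T_1$ output $\bar\chi_p$ and $\bar E_\tau\otimes\bar\chi_p$. The latter is the normalized entrywise product of $E_\tau\otimes\mathbf 1$ and $\mathbf 1\otimes\chi_p$. After normalization these factors are isometric images of the inputs, so $T_1$ has constant cost.

Define $\Pi_{p,j}\bar E=\overline{E\circ\pi_{p,j}}$. By injectivity, its norm is at most $\delta^{-1/2}$. The block-diagonal operator
$$\sum_{p\in I}\Pi_{p,j}\otimes\bar\chi_p\bar\chi_p^\top$$
obeys the same bound. It maps $\bar E_\tau\otimes\bar\chi_p$ to $\overline{(E_\tau\circ\pi_{p,j})\otimes\chi_p}$.

Let $T_2$ multiply these $\nu$ sign vectors, with one extra factor $\mathbf 1\otimes\chi_p$ if $\nu$ is odd. The characters cancel, leaving $\tau(p)\bar{\mathbf 1}$. Take its inner product with $\bar{\mathbf 1}$. The product rule gives the stated cost, and the size is $\max(n+2m+1,\ mn+n)\le3mn$. ∎

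### B.5 Proof of Corollary 9

**Part 1.** We recall a simple form of the code of Efremenko (2012). Grolmusz (2000) constructs $n\ge\exp(c\log^2k/\log\log k)$ vectors $u_p\in\mathbb Z_{15}^k$ such that $\langle u_p,u_{p'}\rangle=0$ exactly when $p=p'$.

Let $\gamma$ generate $\mathbb F_{16}^*$, write $\tau(p)=(-1)^{\beta_p}$ with $\beta_p\in\mathbb F_2$, and put $P(z)=\sum_p\beta_p\gamma^{\langle u_p,z\rangle}$. Summing geometric series in characteristic two gives
$$\sum_{j\in\mathbb Z_{15}}P(z+ju_p)=\beta_p\gamma^{\langle u_p,z\rangle}.$$
Define $E_\tau(z,\theta)=(-1)^{\mathrm{Tr}(\theta P(z))}$ on $\mathbb Z_{15}^k\times\mathbb F_{16}$. On the pairs with $\mathrm{Tr}\,\theta=1$, define the injections
$$\pi_{p,j}(z,\theta)=(z+ju_p,\ \theta\gamma^{-\langle u_p,z\rangle}).$$
This is a parity code with 15 probes, density $\frac12$ and length $16\cdot15^k$. A subfamily of $N/2$ vectors is available with $k=N^{o(1)}$. Apply Lemmas 7 and 5.

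**Part 2.** Suppose codes of length $m\le n^k$ exist for infinitely many $n$. Fix some message bits to round $n$ down to a power of two $n'$, and take $N=2n'$. Lemmas 7 and 5 bound $\Gamma_s(N,N^{k+2})$ below by a positive constant for infinitely many $N$, contrary to the hypothesis. ∎
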